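# Improving on the minimax quadratic estimator of residual variance when the roughness bound is unknown

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The minimax quadratic estimator of the residual variance in a normal regression model depends on the ratio of a roughness bound to the variance itself. We construct nonquadratic estimators that are protected against misspecification of this ratio. One has smaller mean squared error than the minimax quadratic estimator for every regression function and sample size. Another requires no tuning and is asymptotically minimax among all estimators that are as accurate as the classical one under linear regression, with the exact constant for the excess over the parametric mean squared error. This holds for every design and quadratic roughness penalty, provided that the excess tends to zero more slowly than the inverse square of the residual degrees of freedom. For spline penalties on regular designs the constant is explicit, and is attained without knowledge of the order of the penalty.

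*Some key words:* Adaptive estimation; Domination; Minimax; Roughness penalty; Second-order efficiency; Spline.

## 1. INTRODUCTION

### 1·1. *The model*

Suppose that
$$Y_i=g(t_i)+\varepsilon_i\quad(i=1,\dots,n),$$
where the design points are fixed and the errors are independent $N(0,\sigma^2)$. The object of interest is $\sigma^2$. Writing $g$ also for the vector of values $g(t_i)$, we can express a bound on $\int (g'')^2$ as
$$g^{\rm T}\Omega g\le C,\tag{1·1}$$
for a nonnegative-definite matrix $\Omega$ determined by the design. Higher derivatives and thin-plate penalties lead to constraints of the same form.

Buckley, Eagleson & Silverman (1988, Theorem 2·1) found the estimator with least maximum mean squared error under (1·1) among those that are quadratic in the data, nonnegative and unbiased for straight lines. Their solution requires the value of $C/\sigma^2$. If this is understated the squared bias can be arbitrarily large, and if it is overstated degrees of freedom are wasted. We ask what can be achieved when the ratio is unknown and the form of the estimator is unrestricted.

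### 1·2. *Previous work and the present approach*

Difference-based estimators, such as those of Rice (1984), avoid the choice of a smoothing parameter but are not efficient. Efficient refinements are discussed by Tong, Ma & Wang (2013). Hall & Marron (1990) found the best possible order of the second term in the mean squared error when the smoothness is known. Recent work by Aronow & Lopatto (2026) and Dobriban et al. (2026) concerns a different question, that of first-order rates under random designs.

The closest work to ours is that of Golubev & Krymova (2017), who choose among an ordered family of smoothers by minimizing an inflated estimate of variance. Under a regularity condition on the family they bound the expected absolute distance between their estimator and $n^{-1}\sum\varepsilon_i^2$. Their bound carries a constant factor greater than one, and they leave its optimality open.

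There is a related theory for estimating $\int g^2$ when the noise level is known. Donoho & Nussbaum (1990) derived minimax quadratic estimators, and Efromovich & Low (1996) showed that adaptation can cost a logarithmic factor. Laurent & Massart (2000) and Cai & Low (2006) constructed adaptive estimators by penalized maximization. Klemelä (2006) obtained the exact adaptive constant for $l_4$-bodies, and close bounds for other $l_p$-bodies.

We take the general form of our estimator from Golubev & Krymova and from Laurent & Massart; improving a variance estimator by taking a minimum goes back to Stein (1964). Our contribution is to prove domination in finite samples, and to obtain upper and lower bounds for the mean squared error whose constants agree, with no regularity assumption on the eigenvalues of $\Omega$. The main difficulty is that the term of interest may be far smaller than the leading term $2\sigma^4/n$. Two exact identities allow us to separate them.

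## 2. MAIN RESULTS

### 2·1. *The criterion*

This section states and discusses the results, and §3 contains the proofs.

Let $\mathcal L$ be a subspace of $\mathbb R^n$ of dimension $n-N$; in the leading example it consists of the straight lines and $N=n-2$. Let $\Omega$ be any nonzero nonnegative-definite matrix that annihilates $\mathcal L$. Denote its orthonormal eigenvectors in $\mathcal L^\perp$ by $\phi_1,\dots,\phi_N$, with eigenvalues $0\le\omega_1\le\dots\le\omega_N$, and put
$$X_i=\phi_i^{\rm T}Y,\qquad \theta_i=\phi_i^{\rm T}g/\sigma .$$

The classical estimator $\|X\|^2/N$ has mean squared error $2\sigma^4/N$ when $g\in\mathcal L$. We define the *excess* $R(T)=R(T;g,\sigma)$ of an arbitrary estimator $T$ by
$$E(T-\sigma^2)^2=\sigma^4\{2/N+R(T)/N^2\}.$$
For $c>0$, which plays the part of $C/\sigma^2$, let
$$M(T,c)=\sup\{R(T;g,\sigma):g^{\rm T}\Omega g\le c\sigma^2\}.$$

Let $\mathcal A$ be the set of vectors $a$ with $a_i\ge0$ and $\sum a_i=N$, and write $\mathbf 1$ for the vector of ones. For $a\in\mathcal A$ define
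$$Q_a=\sum a_iX_i^2,\qquad s(a)=\|a-\mathbf 1\|,\qquad b(a)=\inf\{b\ge0:a_i\le b\omega_i\text{ for all }i\},$$
where $b(a)$ may be infinite. Then
$$R(Q_a/N)=\Big(\sum a_i\theta_i^2\Big)^2+4\sum a_i^2\theta_i^2+2s(a)^2,\tag{2·1}$$
and the supremum of $\sum a_i\theta_i^2$ subject to $\sum\omega_i\theta_i^2\le c$ is $cb(a)$.

The minimax quadratic estimator of Buckley et al. (1988), which we denote by $\hat\sigma^2_c$, is $Q_a/N$ with $a_i$ proportional to $\min\{1,\alpha\omega_i(1+4\omega_i/c)^{-1/2}\}$ for a suitable $\alpha$. Their second criterion omits the middle term of (2·1), and in our units its minimum is
$$K(c)=\min_{a\in\mathcal A}\{c^2b(a)^2+2s(a)^2\}.$$
In particular $M(\hat\sigma_c^2,c)\ge K(c)$.

### 2·2. *An estimator that dominates the quadratic estimator*

Choose starting weights $a^{(0)}\in\mathcal A$ and a tolerance $\eta\ge2$. For $j=1,2,\dots$ put
$$s_j=\eta\exp(\sqrt j),\qquad x_j=2\sqrt j+2\log(j+2),\qquad P_j=2s_j\sqrt{x_j}+4x_j.\tag{2·2}$$
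Let $a^{(j)}$ minimize $b(a)$ over $a\in\mathcal A$ subject to $s(a)\le s_j$. Call $j$ *active* if this minimum is finite and $P_j\le N/2$. Our estimator is
$$T=\frac1{N+2}\min\Big\{Q_{a^{(0)}},\ \min_{j\ \rm active}\frac{Q_{a^{(j)}}}{1-P_j/N}\Big\}.\tag{2·3}$$

We show in §3·1 that $a_i^{(j)}$ can be taken proportional to $\min(1,\beta_j\omega_i)$ for some $\beta_j$. As Buckley et al. observed, $Q_{a^{(j)}}$ is then proportional to the residual sum of squares about one of the curve estimates of Speckman (1985).

**THEOREM 2·1.** *For every $n$, $\Omega$, $a^{(0)}\in\mathcal A$ and $\eta\ge2$, and for all $g$ and $\sigma$,*
$$R(T)<R(Q_{a^{(0)}}/N)+\eta^2-4 .$$
*In particular, if $\eta=2$ and $Q_{a^{(0)}}/N=\hat\sigma_{c_0}^2$, then $T$ has smaller mean squared error than $\hat\sigma^2_{c_0}$ at every $g$ and $\sigma$. If $\eta=2$ and $a^{(0)}=\mathbf 1$, it has smaller mean squared error than the classical estimator at every $g$ and $\sigma$.*

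A small uniform gain could be had from the divisor $N+2$ alone. The point of the theorem is that this gain is enough to pay for all the other terms in (2·3). We next show how much protection those terms give.

### 2·3. *The minimax property among all estimators*

Buckley et al. tie their estimators to the linear model by requiring unbiasedness on $\mathcal L$. We require only that the excess on $\mathcal L$ be not too large. Define
$$L=\log\{K(c)/\eta^2\},\qquad \Psi=\min_{a\in\mathcal A}\{cb(a)+2s(a)\sqrt L\}.\tag{2·4}$$

**THEOREM 2·2.** *Consider any sequence of problems, in which $\mathcal L$, $\Omega$, $c$, $\eta$ and $a^{(0)}$ may all vary with $n$, such that $L\to\infty$ and $\Psi/N\to0$.*

(a) *The estimator (2·3) satisfies, with an absolute implied constant,*
$$M(T,c)\le\Psi^2\{1+O(L^{-1/2}+\Psi/N)\}+2\{s(a^{(0)})+3\}^2 .$$

(b) *Let $\tilde T$ be any estimator such that $R(\tilde T)\le\eta^2e^{o(L)}$, uniformly over $g\in\mathcal L$ and $\sigma$. Then*
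$$M(\tilde T,c)\ge\{1-o(1)\}\Psi^2 .$$
*This remains true if $\sigma$ is confined, in both hypothesis and conclusion, to a fixed interval $[\sigma_1,\sigma_2]$ with $0<\sigma_1<\sigma_2$.*

Taking $a^{(0)}=\mathbf 1$ in Theorems 2·1 and 2·2 gives, under the same conditions,
$$\inf\{M(\tilde T,c):R(\tilde T)\le\eta^2-4\text{ on }\mathcal L\}\sim M(T,c)\sim\Psi^2 .\tag{2·5}$$
Thus a single estimator, which does not involve $c$, attains the exact trade-off between accuracy for linear and for rough regressions. When $\eta=2$ it has no tuning constant, and its competitors in (2·5) are all estimators that are as accurate as the classical one on $\mathcal L$.

If instead we start from $\hat\sigma^2_{c_0}$ with $\eta=2$, we obtain an estimator that dominates $\hat\sigma^2_{c_0}$ and obeys (a) however badly $c_0$ understates $c$. By contrast, $M(\hat\sigma^2_{c_0},c)$ grows like $c^2$.

### 2·4. *An unknown penalty*

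Suppose that $\Omega$ is known only to be one of $H$ matrices, all annihilating $\mathcal L$. Their eigenvectors need not be the same. Take $\eta=2$ and $a^{(0)}=\mathbf 1$, and replace $x_j$ by $x_j+2\log H$ in (2·2). Define $T_H$ by (2·3), with the minimum extended over the active terms of all $H$ matrices.

**THEOREM 2·3.** *The estimator $T_H$ satisfies $R(T_H)<0$ on $\mathcal L$. If $\Omega$ is any one of the $H$ matrices and $L\to\infty$, $\Psi/N\to0$ and $\log H=o(L)$, then $M(T_H,c)\sim\Psi^2$.*

### 2·5. *Spline penalties*

Let $\mathcal L$ consist of the straight lines. For $m\ge2$ let $g^{\rm T}\Omega_mg$ be the least value of $\int_0^1(f^{(m)})^2$ over curves $f$ that interpolate $g$. Call the design *regular for order $m$* if, for some $\rho>0$ depending on $m$, the eigenvalues of $\Omega_m$ satisfy
$$n\omega_i/(\rho i^{2m})\to1\quad\text{whenever } i\to\infty,\ i=o(n^{2/(2m+1)}).\tag{2·6}$$
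Speckman (1985) gives this approximation for designs formed from the quantiles of a continuous positive density; for equal spacing $\rho=\pi^{2m}$. Write $q=2m$ and $r=nc/\rho$.

**COROLLARY 2·1.** *Construct $T_H$ from $\Omega_2,\dots,\Omega_{H+1}$ with $H=\lceil\log n\rceil$. For every fixed $c>0$ and every fixed $m\ge2$ for which the design is regular, with $\Omega=\Omega_m$,*
$$M(T_H,c)\sim\frac4{q+1}\Big\{\frac{(q+1)(2q+1)^2}4\Big\}^{1/(2q+1)}r^{2/(2q+1)}(\log n)^{2q/(2q+1)}.\tag{2·7}$$
*No estimator whose excess on straight lines is at most $n^{o(1)}$ can improve this constant.*

The last statement covers every estimator that comes within a factor $n^{o(1)}$ of the nonadaptive order $n^{2/(4m+1)}$ for each $m$. For cubic splines (2·7) is about $1.336\,r^{2/9}(\log n)^{8/9}$. When $c$ is known, the minimax quadratic excess is asymptotically
$$\tfrac85(45/8)^{1/9}r^{2/9}\simeq1.94\,r^{2/9}.$$

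If a nominal value $c_0$ is available, one can reduce this last constant and still adapt optimally to much rougher curves. We centre the bias, as do Donoho & Nussbaum (1990), and spend part of the saving on $\eta$. Let $a_i^{(0)}$ be proportional to $\min\{1,n\omega_i/(\rho\nu^4)\}$, where $\nu^9=45(nc_0/\rho)^2/32$, and put $p_0=c_0b(a^{(0)})/(2N)$. Let $T'$ be (2·3) with $\eta^2=\gamma K(c_0)$ and with the first term multiplied by $1-p_0$.

**COROLLARY 2·2.** *Let $\Omega=\Omega_2$ and let the design be regular for order $2$. Fix $c_0>0$ and $0<\gamma<1/8$. Then*
$$\limsup M(T',c_0)/M(\hat\sigma^2_{c_0},c_0)\le2^{-2/9}+\gamma<1 .$$
*If $c\to\infty$ and $\Psi/N\to0$, then $M(T',c)\sim\Psi^2$. This is asymptotically the least value of $M(\tilde T,c)$ among all estimators with $M(\tilde T,c_0)\le M(\hat\sigma^2_{c_0},c_0)$.*

All these results assume normal errors. The lower bounds concern estimators constrained on $\mathcal L$; we do not determine the unconstrained minimax constant for a single known $c$. The constants in (2·2) were chosen for ease of proof, and no index is active unless $N\ge79$.

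## 3. TECHNICAL DETAILS

### 3·1. *Preliminaries*

The function $b$ is lower semicontinuous on the compact set $\mathcal A$, so the minima in §2 are attained. Suppose that the minimum defining $a^{(j)}$ is $b<\infty$. The point nearest to $\mathbf 1$ in $\{a\in\mathcal A:a_i\le b\omega_i\}$ is also a minimizer. By the Kuhn–Tucker conditions it has coordinates $\min(\zeta,b\omega_i)$ for some $\zeta>0$, which is the form claimed in §2·2.

For $x\ge1$ let $F(x)=\min_a\{cb(a)+2s(a)\sqrt x\}$, so that $\Psi=F(L)$. Expanding the square and using the Cauchy–Schwarz inequality give, respectively, the two bounds
$$K(c)\le F(x)^2\le(1+2x)K(c).\tag{3·1}$$

The first lemma identifies $F$ with an extremal problem of the kind that arises in minimax testing (Ermakov, 1990). We write $\bar h=N^{-1}\sum h_i$.

**LEMMA 3·1.** *$F(x)$ is the supremum of $\sum h_i$ over vectors $h$ satisfying*
$$h_i\ge0,\qquad\sum\omega_ih_i\le c,\qquad\|h-\bar h\mathbf 1\|^2\le4x.\tag{3·2}$$

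*Proof.* Under (3·2), for every $a\in\mathcal A$,
$$\sum h_i=a^{\rm T}h+(\mathbf 1-a)^{\rm T}(h-\bar h\mathbf 1)\le cb(a)+2s(a)\sqrt x .$$

Conversely, $cb(a)+2s(a)\sqrt x$ is the supremum of $a^{\rm T}h+(\mathbf 1-a)^{\rm T}u$ over $h\ge0$ with $\sum\omega_ih_i\le c$ and over $\|u\|^2\le4x$. This expression is affine in $a$ and in $(h,u)$, both domains are convex, and $\mathcal A$ is compact. The minimax theorem (Sion, 1958) therefore gives
$$F(x)=\sup_{h,u}\Big(\sum u_i+N\zeta\Big),\qquad\zeta=\min_i(h_i-u_i).$$
Put $h_i'=(u_i+\zeta)_+$. Then $0\le h_i'\le h_i$ and $\sum h_i'\ge\sum u_i+N\zeta$. Also $\|h'-\bar h'\mathbf 1\|\le\|h'-\zeta_+\mathbf 1\|\le\|u\|$, so $h'$ satisfies (3·2). □

Our estimators are scale equivariant, so for upper bounds we take $\sigma=1$. Write $X=\theta+z$ with $z$ standard normal, and put $S=\|z\|^2$ and $\kappa=N/(N+2)$.

**LEMMA 3·2.** *Let $V(X)$ be the minimum of finitely many nonnegative-definite quadratic forms, and let $\Delta=V-S$. Then*
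$$R\{V/(N+2)\}=\kappa^2\{E\Delta^2-2E(\theta^{\rm T}\nabla V)-4-8/N\}.\tag{3·3}$$
*If all the forms are diagonal, then $E(\theta^{\rm T}\nabla V)\ge0$.*

*Proof.* The function $V$ is locally Lipschitz, its gradient has linear growth, and $X^{\rm T}\nabla V=2V$ almost everywhere. Integration by parts gives
$$E\{(S-N)\Delta\}=E(z^{\rm T}\nabla V-2S)=2E\Delta-E(\theta^{\rm T}\nabla V).$$
Since $V-N-2=(S-N)+(\Delta-2)$, it follows that
$$E(V-N-2)^2=2N+4+E\Delta^2-2E(\theta^{\rm T}\nabla V).$$
Subtracting $2(N+2)^2/N=2N+8+8/N$ gives (3·3).

Now $E(\theta^{\rm T}\nabla V)$ is the derivative of $EV(t\theta+z)$ at $t=1$. The variables $(t\theta_i+z_i)^2$ are independent and stochastically nondecreasing in $t>0$. In the diagonal case $V$ is nondecreasing in each of them, so the derivative is nonnegative. □

The next lemma controls underestimation, uniformly in $\theta$. We write $y_-=\max(-y,0)$.

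**LEMMA 3·3.** *Let $a\in\mathcal A$ and $s(a)\le s$. Then*
$$E(Q_a-S)_-^2\le2(s+3)^2.\tag{3·4}$$
*If $s,x>0$, $P=2s\sqrt x+4x\le N/2$ and $W=Q_a-(1-P/N)S$, then*
$$E\exp(-2xW/P)\le e^{-x},\qquad EW_-^2\le e^{-2}(P/x)^2e^{-x}.\tag{3·5}$$

*Proof.* Let $0\le p\le\frac12$, $0<t<\frac12$ and $w_i=a_i-1+p$. The $i$th coordinate contributes to $E\exp[-t\{Q_a-(1-p)S\}]$ the factor
$$(1+2tw_i)^{-1/2}\exp\{-ta_i\theta_i^2+2t^2a_i^2\theta_i^2/(1+2tw_i)\}.$$
The exponent is nonpositive because $1+2tw_i>2ta_i$. We use the inequality
$$y-\log(1+y)\le y^2/\{2\min(1,1+y)\}\quad(y>-1),\tag{3·6}$$
together with $\sum w_i=Np$ and $\sum w_i^2=s(a)^2+Np^2$, to obtain
$$\log E\exp[-t\{Q_a-(1-p)S\}]\le-tNp+\frac{t^2(s^2+Np^2)}{1-2t(1-p)}.$$

For $p=0$ and $t=1/(s+3)$ the right side is at most $1$. For $p=P/N$ and $t=2x/P$ its first term is $-2x$. Its second term is then at most $x$, because this assertion reduces to $4xs^2\le P(P-4x)$. The bounds on second moments follow from $y_-^2\le4(et)^{-2}e^{-ty}$. □

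### 3·2. *Proof of Theorem 2·1 and Theorem 2·2(a)*

Let $V=(N+2)T$ and $\Delta=V-S$. Put $\Delta_0=Q_{a^{(0)}}-S$ and, for active $j$,
$$\Delta_j=Q_{a^{(j)}}/(1-P_j/N)-S .$$
Then $\Delta$ is the least of these variables, and $R(T)<\kappa^2(E\Delta^2-4)$ by Lemma 3·2.

Since $x_j\ge4$ and $s_j\ge4$, we have $P_j/x_j\le2s_j$. Also $s_j^2e^{-x_j}=\eta^2/(j+2)^2$ and $(1-P_j/N)^{-2}\le4$. Hence (3·5) gives
$$\sum_{j\ \rm active}E(\Delta_j)_-^2\le16e^{-2}\eta^2\sum_{j\ge1}(j+2)^{-2}<\eta^2.\tag{3·7}$$
For each $j$ we have $\Delta^2\le(\Delta_j)_+^2+\sum_k(\Delta_k)_-^2$. Therefore
$$E\Delta^2\le E\Delta_0^2+\eta^2,\qquad E\Delta^2\le E\Delta_j^2+E(\Delta_0)_-^2+\eta^2\quad(j\text{ active}).\tag{3·8}$$
Direct calculation shows that $E\Delta_0^2$ equals the right side of (2·1) with $a=a^{(0)}$. The first inequality in (3·8) thus proves Theorem 2·1. □

To prove Theorem 2·2(a), suppose that $\sum\omega_i\theta_i^2\le c$. For active $j$ let $\mu=\sum a_i^{(j)}\theta_i^2$, so that $\mu\le cb(a^{(j)})$. The variable $(1-P_j/N)\Delta_j$ has mean $\mu+P_j$. Since $a_i^{(j)}\le1+s_j$, its variance is at most $4(1+s_j)\mu+2s_j^2+P_j$. Its second moment is therefore at most $\{\mu+P_j+2(1+s_j)\}^2$, and
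$$E\Delta_j^2\le(1-P_j/N)^{-2}\{cb(a^{(j)})+P_j+3s_j\}^2.\tag{3·9}$$

Let $a^*$ attain the minimum in (2·4), and write $s^*=s(a^*)$. For $L\ge1$, (3·1) gives
$$s^*\le\Psi/(2\sqrt L),\qquad s^{*2}\le K(c),\qquad\eta\le\Psi e^{-L/2}\le\Psi/\sqrt L.\tag{3·10}$$
Let $j$ be the least positive integer with $s_j\ge s^*$. Then $b(a^{(j)})\le b(a^*)$.

If $j=1$, then $P_j+3s_j=O(\eta)$. If $j\ge2$, then $s_{j-1}<s^*$, which implies that
$$2\sqrt{j-1}\le L,\qquad s_j\le s^*\exp(1/\sqrt j).$$
The sequence $\exp(1/\sqrt j)\sqrt{x_j}-(2\sqrt{j-1})^{1/2}$ tends to zero and so is bounded. Moreover $x_j=O(s_j)$. Consequently $P_j+3s_j\le2s^*\sqrt L+O(s^*)$.

In both cases (3·10) yields
$$s_j=O(\Psi/\sqrt L),\qquad cb(a^{(j)})+P_j+3s_j\le\Psi\{1+O(L^{-1/2})\}.\tag{3·11}$$
In particular $P_j/N=O(\Psi/N)$, so $j$ is eventually active. Substitute (3·4), (3·9) and (3·11) into the second inequality of (3·8), and use $\eta^2\le\Psi^2/L$. This proves (a). □

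### 3·3. *Proof of Theorem 2·2(b)*

The proof combines an identity of the van Trees type (Gill & Levit, 1995) with a change of measure of the kind used by Lepski (1990) and Brown & Low (1996). It suffices to treat $\sigma\in[\sigma_1,\sigma_2]$. By (3·1), $\Psi^2\ge\eta^2e^L$. Hence $\Psi\to\infty$, $N\to\infty$ and $L=o(\Psi)$.

We may assume that $\tilde T$ is a bounded function of $X$ alone. Truncation to $[0,\sigma_2^2]$ does not increase the risk. Next, give the component of $g$ in $\mathcal L$ the centred normal distribution with variance $\sigma_2^2-\sigma^2$ in each direction. The component of $Y$ in $\mathcal L$ is then independent of $X$, with a law free of the parameters, and we average $\tilde T$ over this law. By Jensen's inequality neither of the maximum risks in the theorem is increased.

Fix a continuously differentiable density $\lambda$ with compact support in $(\log\sigma_1^2,\log\sigma_2^2)$ and finite information $J=\int(\lambda')^2/\lambda$. Let $\ell=\lambda'/\lambda$. For fixed $\theta$ and small $v\ge0$, draw $\tau$ from $\lambda$ and set
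$$\sigma^2=e^{\tau-v},\qquad X=\sigma(\theta+z).$$
Write $\bar R$ for the resulting average of $R(\tilde T)$, and $U=(N+2)\tilde T-\|X\|^2$. We claim that
$$\kappa^{-2}\bar R+4\kappa^{-1}=E\{U/\sigma^2+\|\theta\|^2+\theta^{\rm T}z-2\ell(\tau)\}^2-\|\theta\|^2-4J.\tag{3·12}$$

To see this, put $G=\tilde T/\sigma^2$. The score for $\tau$ is $\frac12(S+\theta^{\rm T}z-N)$, so
$$\frac d{d\tau}E(G\mid\tau)=\tfrac12E\{G(S+\theta^{\rm T}z-N-2)\mid\tau\}.$$
Integrating by parts against $\lambda$ gives $E(GD)=EG$, where
$$D=\{S+\theta^{\rm T}z+2\ell(\tau)\}/(N+2).$$
Hence $E(G-1)^2=E(G-D)^2+1-ED^2$. Also
$$(N+2)^2ED^2=N(N+2)+\|\theta\|^2+4J .$$
Since $(N+2)(G-D)$ is the expression in braces in (3·12), the claim follows on multiplying by $(N+2)^2$.

Fix $0<\delta<1/5$. Let ${\rm pr}_0$ be the law of $(X,\tau)$ when $\theta=0$ and $v=0$. The hypothesis and (3·12) give $E_0(Ue^{-\tau})^2\le\eta^2e^{o(L)}$. The event $A=\{|U|e^{-\tau}>\delta\Psi\}$ therefore satisfies
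$${\rm pr}_0(A)\le e^{-L+o(L)}.\tag{3·13}$$

By Lemma 3·1 and rescaling, there is a vector $h\ge0$ with
$$\sum h_i=(1-2\delta)\Psi,\qquad\sum\omega_ih_i\le(1-\delta)c,\qquad\|h-\bar h\mathbf 1\|^2\le4(1-\delta)L .$$
Take $v=\log(1+\bar h)$. This tends to zero, so $\sigma$ eventually stays in $[\sigma_1,\sigma_2]$. Let ${\rm pr}_1$ refer to the model with this $v$ in which the $\theta_i$ are drawn independently from $N(0,h_i)$.

Given $\tau$, the $X_i$ are then independent $N\{0,e^\tau(1+u_i)\}$, where $u_i=(h_i-\bar h)/(1+\bar h)$. Under ${\rm pr}_1$, the logarithm of the likelihood ratio of $(X,\tau)$ with respect to ${\rm pr}_0$ is
$$\Lambda=\tfrac12\sum\{u_i\xi_i^2-\log(1+u_i)\},$$
with the $\xi_i$ independent standard normal. Since $1+u_i\ge(1+\bar h)^{-1}$, (3·6) gives
$$E_1\Lambda\le\tfrac14(1+\bar h)\sum u_i^2\le(1-\delta)L,\qquad{\rm var}_1(\Lambda)=\tfrac12\sum u_i^2\le2L .$$
By Chebyshev's inequality and (3·13),
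$${\rm pr}_1(A)\le e^{(1-\delta/2)L}{\rm pr}_0(A)+8/(\delta^2L)\to0 .$$

We now select one value of $\theta$. By Markov's inequality, $\sum\omega_i\theta_i^2\le c$ with probability at least $\delta$. The variable $\|\theta\|^2$ has mean $(1-2\delta)\Psi$ and variance
$$2\sum h_i^2\le8L+2\Psi^2/N=o(\Psi^2).$$
So for large $n$ the conditions
$$\sum\omega_i\theta_i^2\le c,\qquad(1-3\delta)\Psi\le\|\theta\|^2\le\Psi$$
hold together with probability at least $\delta/2$. Some $\theta$ satisfying them has ${\rm pr}_1(A\mid\theta)\le2\,{\rm pr}_1(A)/\delta$, which tends to zero.

Apply (3·12) with this $\theta$. Outside $A$ we have $|U|/\sigma^2\le(1+\bar h)\delta\Psi\le2\delta\Psi$. Hence
$$E(U/\sigma^2+\|\theta\|^2)^2\ge\{1-o(1)\}(1-5\delta)^2\Psi^2 .$$
On the other hand,
$$E\{\theta^{\rm T}z-2\ell(\tau)\}^2=\|\theta\|^2+4J=O(\Psi).$$
The triangle inequality in (3·12) now gives $M(\tilde T,c)\ge\bar R\ge\{1-o(1)\}(1-5\delta)^2\Psi^2$. Since $\delta$ is arbitrary, the proof is complete. □

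### 3·4. *Proof of Theorem 2·3*

Write the terms in the minimum as $X^{\rm T}B_kX$, with $B_0$ the identity, and put $\Delta_k=X^{\rm T}B_kX-S$. Lemma 3·3 applies to each term in its own eigenbasis. The sum in (3·7) now covers $H$ families, but each term is reduced by a factor $H^{-2}$, so (3·8) still holds. When $\theta=0$ we have $\Delta_0=0$ and $E\Delta^2\le4$. Thus (3·3) gives $R(T_H)<0$ on $\mathcal L$, and the lower bound on $M(T_H,c)$ follows from Theorem 2·2(b).

For the index chosen in (3·11), the change in $x_j$ increases $P_j$ by at most
$$2s_j(2\log H)^{1/2}+8\log H=o(\Psi).$$
Hence $E\Delta^2\le\{1+o(1)\}\Psi^2$, uniformly over $g^{\rm T}\Omega g\le c$. It remains to bound the gradient term in (3·3), whose sign is no longer known.

Almost everywhere $\nabla V=2B_kX$, where $k$ is a minimizing index. Let $Z_k=\theta^{\rm T}B_kz/\|B_k\theta\|$, which is standard normal; if $B_k\theta=0$, put $Z_k=0$. Since $\|B_k\theta\|^2\le\|B_k\|\theta^{\rm T}B_k\theta$, completing the square gives
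$$-4\theta^{\rm T}B_kX\le\|B_k\|Z_k^2 .$$
The index $k=0$ contributes at most $1$ to the expectation.

For $k\ne0$, let $s,x,P$ be the associated constants, so that $\|B_k\|\le4s$, and define
$$\mathcal B_k=\{\Delta_k\le P/8\}\cup\{Z_k^2>2x\}.$$
By (3·5) and the normal tail bound, ${\rm pr}(\mathcal B_k)\le3e^{-3x/4}$. Hölder's inequality gives $E(Z_k^2;\mathcal B_k)=O(e^{-2x/3})$, and so
$$\sum_{k\ne0}\|B_k\|E(Z_k^2;\mathcal B_k)=O\Big(H^{-1/3}\sum_je^{-\sqrt j/3}\Big)=O(1).$$
Outside $\mathcal B_k$,
$$\|B_k\|Z_k^2\le8sx\le2P^{3/2}\le2(8\Delta_k)^{3/2}.$$
For the minimizing index $\Delta_k=\Delta$. Therefore
$$-2E(\theta^{\rm T}\nabla V)\le O(1+E|\Delta|^{3/2})=O(\Psi^{3/2}),$$
and (3·3) completes the proof. □

### 3·5. *Evaluating the constants*

Assume (2·6), fix $c$, and let $1\le x=O(\log n)$. Put
$$I_q=\int_0^1(1-t^q)^2dt=\frac{2q^2}{(q+1)(2q+1)},\qquad\nu=\nu(x)=\Big(\frac{q^2r^2}{xI_q}\Big)^{1/(2q+1)},$$
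so that $r\nu^{-q}=(xI_q\nu)^{1/2}/q$. Let $d_i=\min\{1,n\omega_i/(\rho\nu^q)\}$.

We have $\nu\to\infty$ and $\nu=o(n^{2/(q+1)})$. By (2·6) and monotonicity, eventually $d_i=1$ for all $i\ge2\nu$. Dominated convergence then gives
$$\nu^{-1}\sum f(d_i)\to\int_0^1f(t^q)\,dt$$
for every continuous $f$ with $f(1)=0$. The weights $a_i=Nd_i/\sum d_k$ therefore satisfy
$$\max a_i\to1,\qquad cb(a)\le\{1+o(1)\}r\nu^{-q},\qquad s(a)^2\le\{1+o(1)\}I_q\nu.\tag{3·14}$$
It follows that $F(x)\le\{1+o(1)\}(2+1/q)(xI_q\nu)^{1/2}$.

For the reverse inequality fix $0<\delta<1$ and take $h_i=2(1-\delta)\{x/(I_q\nu)\}^{1/2}(1-d_i)$. Since $\int_0^1t^q(1-t^q)\,dt=I_q/(2q)$, we find that
$$\|h\|^2\sim4(1-\delta)^2x,\qquad\sum\omega_ih_i\sim(1-\delta)c,\qquad\sum h_i\sim(1-\delta)(2+1/q)(xI_q\nu)^{1/2}.$$
Thus (3·2) eventually holds, and Lemma 3·1 gives
$$F(x)^2\sim\frac{2(2q+1)}{q+1}\,x\,\nu(x).\tag{3·15}$$

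Now take $x=q$. The upper bound on $K(c)$ supplied by (3·14) agrees with the lower bound supplied by (3·1) and (3·15). Hence
$$K(c)\sim\frac{2q}{q+1}\,\nu(q).\tag{3·16}$$
For these weights the middle term of (2·1) is $O(\sqrt\nu)$. So in the cubic case $M(\hat\sigma_c^2,c)\sim K(c)$, which is the value quoted in §2·5.

With $\eta=2$, (3·16) gives $L\sim2(\log n)/(2q+1)$. Putting $x=L$ in (3·15) shows that $\Psi^2$ is asymptotic to the right side of (2·7). Corollary 2·1 follows from Theorems 2·3 and 2·2(b). □

For Corollary 2·2, the starting weights are those of (3·14) with $x=q=4$ and $c=c_0/2$. Write $b_0=b(a^{(0)})$ and $s_0=s(a^{(0)})$. Both are $O(n^{1/9})$, while $\eta$ is of exact order $n^{1/9}$. Lemma 3·2 and (3·8) remain valid with
$$\Delta_0=(1-p_0)Q_{a^{(0)}}-S .$$

When $\sum\omega_i\theta_i^2\le c_0$, the mean of $\Delta_0$ lies between $-c_0b_0/2$ and $c_0b_0/2$. Its variance is at most $2s_0^2+O(n^{1/9})$. Therefore
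$$M(T',c_0)\le\{1+o(1)\}K(c_0/2)+\gamma K(c_0).$$
By (3·16), $K(c_0/2)/K(c_0)\to2^{-2/9}<7/8$, which proves the first assertion.

For the second, $\Delta_0=(1-p_0)(Q_{a^{(0)}}-S)-p_0S$, so (3·4) gives $E(\Delta_0)_-^2=O(\eta^2)$ for all $\theta$. If $c\to\infty$, then $L\to\infty$ by (3·16) and the monotonicity of $K$. The argument of §3·2 now gives $M(T',c)\le\{1+o(1)\}\Psi^2$. Finally, every estimator with $M(\tilde T,c_0)\le M(\hat\sigma^2_{c_0},c_0)$ has excess at most $O(\eta^2)$ on $\mathcal L$, and so is subject to Theorem 2·2(b). For large $n$ these estimators include $T'$. □
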